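# Adversarial robustness without secrets, where every classifier is vulnerable

Claude

*Autonomous unpublished manuscript*

## Abstract

When data come from a Gaussian vector through an $L$-Lipschitz generator, isoperimetry gives every classifier adversarial perturbations of norm $O(L)$. We ask whether an efficient attacker who knows the generator and the classifier completely can find them. Under hardness assumptions for learning parity with noise (LPN), the answer is no. We construct an explicit generator and an explicit classifier, both polynomial-time, with no secret key, trusted setup or abstention. Under sparse LPN with low noise, the classifier resists efficient perturbations of norm $L\,m^{1/2-\varepsilon}$, where $m$ is the data dimension and $\varepsilon>0$ is arbitrary. This norm is a constant fraction of the norm of the data, and the exponent $1/2$ is optimal. Ordinary LPN, at any inverse-polynomial noise rate, already gives a polynomial gap. The construction extends to every efficiently samplable learning task.

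## 1 Introduction

Accurate classifiers can often be fooled by very small changes to their input [2]. Fawzi, Fawzi and Fawzi [1] gave an explanation that does not depend on the classifier. They pulled the decision regions back to the latent space of a smooth generative model and applied the Gaussian isoperimetric inequality. Their argument shows that small perturbations exist. It does not say how to compute them.

Mahloujifar and Mahmoody [5] asked whether computational hardness can overcome bounds of this kind. Garg, Jha, Mahloujifar and Mahmoody [8] asked for a task on which *every* classifier is vulnerable, while some classifier resists efficient attacks. Both papers model the attacker as having oracle access to the classifier. We study the more demanding *white-box* problem, in which nothing about the classifier or the distribution is hidden. The difficulty is that the classifier must distinguish two nearly identical images, while its code must not reveal where they differ.

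Our contributions are the following.

- We construct a smooth generator and a classifier that resists efficient white-box attacks far beyond the isoperimetric limit. Both are fixed, public algorithms (Theorem 1).
- We show that the gap is $m^{1/2-\varepsilon}$ under sparse LPN with low noise, and $m^{\Omega(1)}$ under ordinary LPN (Theorem 2).
- We use isoperimetry to prove a matching attack, valid for every smooth generator and every roughly balanced classifier. The attack simply adds Gaussian noise (Theorem 3).
- We show that every efficiently samplable task has a smooth encoding on which any hypothesis keeps its accuracy under efficient attack (Theorem 4).

These results bear on an inference drawn in [1, 9]: if human vision is robust, then natural images have no smooth, high-dimensional generator. The inference requires robustness against *all* small perturbations. Robustness against those that anyone can compute is not enough.

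## 2 Related work

Classifier-independent limits on robustness follow from concentration of measure [1, 3, 4]. Polynomial-time attacks attain them for product distributions in Hamming distance [5, 6], and for the Gaussian distribution in Euclidean distance [7]. In our setting, an attacker who is given the latent vector can therefore succeed efficiently. Our attacker is given the image. A different line of work shows that robust classifiers can be hard to *learn* or to *evaluate* [9, 10].

The closest work is [8]. It separates efficient from unbounded attacks for particular classifiers, and for the hypotheses of efficient learners. It does not exclude a classifier that is robust against unbounded attacks. We borrow its idea of placing fresh verification keys inside each sample and protecting them with a code. In [8], one key is encoded across a large part of the sample. This is incompatible with smoothness, since each bit of that key would be a robust classifier.

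Several other ingredients are known.

- Satisfiable linear systems are easy, while nearly satisfiable ones appear hard [11, 12]. In [10] this contrast makes robust classification hard. We turn it against the attacker.
- Signatures help to correct errors made by bounded channels [15], and expanders confine the effect of faulty vertices [16].
- Damping a Boolean computation near the sign changes of Gaussian inputs is a familiar device in hardness proofs [17].
- Our passage from dense to sparse equations is a simple reduction of the kind studied in [18].
- Theorem 3 uses the Lipschitz property of Gaussian smoothing [19]. A square-root relation between random and adversarial noise was shown in [20] under curvature assumptions.

## 3 Definitions and notations

A generator is a map $g:\mathbb R^d\to\mathbb R^m$. An image is $x=g(z)$ with $z\sim\mathcal N(0,I_d)$, and $\mu$ denotes its law. Norms are Euclidean, $\Phi$ is the standard normal distribution function, and $A^r$ is the union of the closed balls of radius $r$ centered in $A$. All sizes are polynomial in a parameter $N$, which ranges over large powers of $4$. We write $\mathrm{negl}$ for a quantity that is $N^{-\omega(1)}$.

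We distinguish two kinds of attackers.

- **Unbounded attackers** may return any point $x'$ within a given distance of $x$.
- **Efficient attackers** are randomized circuits of polynomial size. They receive the label, the signs of the coordinates of $x$, and their absolute values to polynomially many bits. They return a rational vector $x'$. The circuit may depend arbitrarily on the generator and the classifier.

The argument of [1] governs the first kind.

**Proposition 1.** *If $g$ is $L$-Lipschitz and $\mu(A)=\Phi(a)$, then*
$$\mu(A^r)\ge\Phi(a+r/L).\tag{1}$$
*In particular, with two equiprobable labels, every classifier has accuracy at most $\frac12+\Phi(-r/L)$ against an unbounded attacker of radius $r$.*

Our hardness assumption concerns $N$ equations over $\mathbb F_2$ in $n=N/4$ unknowns. Its parameters are an integer $\lambda\ge N^{\Omega(1)}$ and a noise rate $\tau$, a power of $1/2$, such that
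$$\lambda^3/N\le\tau\le1/16.$$
A polynomial-time *row sampler* turns $\lambda$ fair bits into a set $S\subseteq[n]$. We require that $|S|\le\lambda$ and that $\mathbb P(j\in S)\le\lambda/N$ for every $j$. Draw independent rows $S_1,\dots,S_N$, a uniform $s\in\mathbb F_2^n$, and independent $e_v\sim\mathrm{Bernoulli}(\tau)$. Set
$$b_v=\sum_{j\in S_v}s_j+e_v\pmod 2.\tag{2}$$

**Assumption 1.** *Given $(S_v,b_v)_{v\le N}$, no polynomial-size circuit finds, with non-negligible probability, an assignment that satisfies at least $7N/8$ of the equations $\sum_{j\in S_v}X_j=b_v$.*

We derive this assumption from either of the following.

- **LPN at exponent $\rho\in(0,1)$.** Polynomially many uniformly random linear equations in $n_0$ unknowns, with a uniform secret and noise rate $n_0^{-\rho}$, are computationally indistinguishable from equations with uniform right-hand sides.
- **Sparse LPN at exponent $\rho\in(0,1)$.** For some $k=(\log N)^{O(1)}$, the same indistinguishability holds for (2), with uniformly random $k$-element rows and noise rate $N^{-\rho}$.

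Assumptions of the second type appear in [12, 13, 14]. Both become stronger as $\rho$ grows. Some hardness assumption is necessary: if $\mathrm P=\mathrm{NP}$, one can search efficiently for adversarial examples of an efficient classifier.

## 4 Analysis of the robustness to efficient attacks

### 4.1 Robustness beyond the isoperimetric limit

All parameters below are computable in polynomial time. Proofs are in the appendix.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose Assumption 1 holds, and let $N^{-O(1)}\le\delta\le1/10$. There are a generator $g:\mathbb R^d\to[-1,1]^m$ and a classifier $f:\mathbb R^m\to\{0,1\}$, both deterministic and polynomial-time, with $N\le m\le N\lambda^{O(1)}$, such that:*

1. *$g$ is $L$-Lipschitz, with $L=C\sqrt{\tau m}/\delta$.*
2. *Label $x=g(z)$ by $y=\mathbf 1[z_0>0]$, where $z_0$ is the first latent coordinate. For every efficient attacker,*
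$$\mathbb P\Big(f(x)\ne y\ \text{ or }\ \big(\|x'-x\|\le c\sqrt m\ \text{ and }\ f(x')\neq y\big)\Big)\le\delta+\mathrm{negl}.\tag{3}$$

The ratio of the protected radius to $L$ has order $\delta/\sqrt\tau$. The next result evaluates it.

**Theorem 2.** *There are $g$ and $f$ as in Theorem 1 with the following Lipschitz constants.*

*(a) If sparse LPN holds at exponent $1-\varepsilon$, then $L\le m^{\varepsilon}/\delta$.*

*(b) If LPN holds at some exponent $\rho>0$, then $L\le m^{1/2-\Omega(1)}/\delta$.*

**Remark 1. Interpretation.** Take $\delta=0.01$ in (a). By Proposition 1, no classifier reaches $51\%$ accuracy against unbounded perturbations of norm $300\,m^\varepsilon$. Yet $f$ keeps accuracy $0.99-\mathrm{negl}$ against efficient perturbations of norm $c\sqrt m$. Every image has norm at most $\sqrt m$.

**Remark 2. No secrets.** The only randomness is the latent vector of the attacked image. The attacker can generate other images together with their latent vectors and adversarial examples. It can also use a polynomial-size result of unlimited precomputation on $f$ and $g$.

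**Remark 3. Other norms.** The proof uses only that at most $c^2m$ coordinates change by $1$ or more. Thus (3) also holds for arbitrary changes to $c^2m$ pixels, and for $\ell_p$ perturbations of norm $(c^2m)^{1/p}$, $1\le p<\infty$.

### 4.2 The generator and the classifier

An image consists of $N$ blocks, each holding one equation. In class $0$ all equations are correct. In class $1$ a few are wrong. Gaussian elimination detects the presence of errors without locating them. To turn class $1$ into class $0$, an attacker must erase blocks until the system becomes solvable, which is hard by Assumption 1. To turn class $0$ into class $1$, it must insert a false equation, which signatures prevent. Each signing key affects only a few blocks, and this allows $g$ to be smooth.

We use a one-time signature scheme, a binary error-correcting code, and an expander $H$ on $[N]$ of degree $8$. They are specified in Section A.1.

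**Records.** The latent vector consists of scalars $z_0,z_1,\dots,z_n$ and vectors $\zeta_1,\dots,\zeta_N\in\mathbb R^{3\lambda}$. Put $y=\mathbf 1[z_0>0]$ and $s_j=\mathbf 1[z_j>0]$. The signs of $\zeta_v$ give three strings of $\lambda$ bits. These produce, respectively, a row $S_v$, a noise bit $e_v$ and a key pair $(\mathrm{vk}_v,\mathrm{sk}_v)$. Define
$$b_v=\sum_{j\in S_v}s_j+y\,e_v \pmod 2,\qquad M_v=\big(S_v,\ b_v,\ (\mathrm{vk}_u)_{u\sim v}\big),$$
where $u\sim v$ ranges over the neighbors of $v$ in $H$. The *record* of $v$ is
$$\big(\mathrm{vk}_v,\ M_v,\ \mathrm{Sign}(\mathrm{sk}_v,M_v)\big).$$
Let $w_v\in\{\pm1\}^B$ be its encoding under the code, where $B=\lambda^{O(1)}$. Set $m=NB$.

**Amplitudes.** A block must fade to zero before its record changes. Let
$$\chi_\eta(t)=\min(1,|t|/\eta),\qquad \psi(t)=\min(1,\max(0,2-t)),\qquad \eta=\frac{\delta}{22400\,\lambda}.$$
Let $\alpha_v$ be the minimum of $\chi_\eta$ over all coordinates of $\zeta_v$ and of the $\zeta_u$ with $u\sim v$. Let $J_v=S_v\cup\{0\}$ if $e_v=1$, and $J_v=S_v$ otherwise.

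For atypical latent vectors, one variable may occur in very many blocks. We fade those blocks as well. For $0\le j\le n$, define
$$\ell_j=\Big(\sum_{v:\,j\in J_v}\alpha_v^2\Big)^{1/2},\qquad \beta_j=\chi_{\eta_j}(z_j)\,\psi\big(\ell_j/\sqrt{\Lambda_j}\big).$$
Here $(\eta_0,\Lambda_0)=(\delta/2,\,2\tau N)$, and $(\eta_j,\Lambda_j)=(\eta,\,2\lambda)$ for $j\ge1$. With the convention that an empty minimum is $1$, the generator is
$$g(z)=(a_vw_v)_{v\le N},\qquad a_v=\alpha_v\min_{j\in J_v}\beta_j.\tag{4}$$

**The classifier.** On input $x'$, the classifier $f$ proceeds as follows.

1. Replace every coordinate by its sign, with $\mathrm{sign}(0)=1$, and decode each block. Call a block *valid* if it decodes to a well-formed record whose signature verifies under that record's own key.
2. Call an edge of $H$ *intact* if both of its blocks are valid and each correctly lists the other's key.
3. Output $0$ if the intact edges have a connected component of at least $7N/8$ vertices whose equations have a common solution. Otherwise output $1$.

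### 4.3 Optimality of the gap

Isoperimetry also limits how much computational hardness can help.

**Theorem 3.** *Let $g:\mathbb R^d\to\mathbb R^m$ be any $L$-Lipschitz generator, and let $f$ be any binary classifier with $\frac13\le\mu(f=1)\le\frac23$. Let $x'=x+\frac{r}{2\sqrt m}\,\xi$, where $\xi\sim\mathcal N(0,I_m)$ is independent of $x$. Then*
$$\mathbb P\big(\|x'-x\|\le r\ \text{ and }\ f(x')\ne f(x)\big)\ \ge\ \min\Big(\frac1{48},\ \frac{r}{22\,L\sqrt m}\Big)-e^{-m/2}.$$

**Remark 4. How tight are the bounds?** In Theorem 2(a), put $L=m^\varepsilon/\delta$ and $r=c\sqrt m$. Every efficient attacker then changes the prediction with probability at most
$$\frac{m^\varepsilon}{c}\cdot\frac{r}{L\sqrt m}+\mathrm{negl}.$$
This matches Theorem 3 within a factor $O(m^\varepsilon)$, for every allowed $\delta$. On this distribution, full knowledge of the model and polynomial computation improve on blind noise by at most that factor.

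### 4.4 Arbitrary learning tasks

Suppose a polynomial-time sampler turns $q\le N^{O(1)}$ fair bits into an instance $u\in\{0,1\}^q$ and a label.

**Theorem 4.** *Under Assumption 1, with $m$ and $\delta$ as in Theorem 1, there are a generator $G$ into $[-1,1]^{qm}$ and a decoder $D$, both deterministic and polynomial-time, with the following properties. The generator is $Cq^{3/2}\sqrt{\tau m}/\delta$-Lipschitz. If $x=G(z)$, and the sampler is run on the signs of the first $q$ coordinates of $z$, then for every efficient attacker,*
$$\mathbb P\Big(D(x)\ne u\ \text{ or }\ \big(\|x'-x\|\le c\sqrt m\ \text{ and }\ D(x')\ne u\big)\Big)\le\delta+\mathrm{negl}.$$

Consequently, if a hypothesis $h$ has risk $R$ on the original task, then $h\circ D$ has risk at most $R+\delta+\mathrm{negl}$ under efficient attack. Meanwhile (1) applies to every decision region and every error region of every classifier. The factors of $q$ can be made an arbitrarily small power of $m$ by taking $N$ to be a large power of $q$.

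## 5 Discussion

Smoothness of the generator forces adversarial perturbations of norm $O(L)$ to exist. Under sparse LPN at all exponents below $1$, it guarantees efficiently computable ones only at norm $L\,m^{1/2-o(1)}$, even when the model has no secrets.

Our distribution is artificial, and we make no claim that natural images have this structure. The optimal exponent also uses the low-noise end of sparse LPN, whereas a polynomial gap needs only ordinary LPN. We leave open whether one-way functions alone give a polynomial gap for a smooth generator and a classifier without secrets.

## A Proofs

### A.1 Useful results

**Gaussian isoperimetry** [21]. If a set has standard Gaussian measure $\Phi(a)$, its $t$-neighborhood has measure at least $\Phi(a+t)$.

**Codes** [22]. There is an absolute $\theta>0$ and a family of binary codes of constant rate with polynomial-time encoding, and with polynomial-time decoding from a fraction $\theta$ of errors.

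**Signatures** [23]. If one-way functions exist, there is a signature scheme for messages of arbitrary polynomial length, whose key length does not depend on the message. Honest signatures always verify. A polynomial-size circuit, given the verification key and one signature on a message of its choice, signs a different message only with negligible probability. Using a pseudorandom generator, we derive all coins for key generation and signing from a seed of $\lambda$ bits.

Assumption 1 supplies a one-way function. Map the coins used in (2) to the equations together with the number of errors. Any preimage gives an assignment that violates exactly that many equations. Since $\tau\le1/16$, this number is at most $N/8$ except with probability $e^{-\Omega(N)}$. Since $\lambda\ge N^{\Omega(1)}$, the resulting signatures resist circuits of size polynomial in $N$.

**Expanders** [24]. For every square $N$ there is an explicit $8$-regular multigraph $H$ with second eigenvalue at most $5\sqrt2$. Hence every vertex set $U$ with $|U|\le N/2$ has at least $\frac{8-5\sqrt2}{2}|U|\ge|U|/3$ outgoing edges. We ignore loops.

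**Lemma 1.** *Deleting at most $N/200$ vertices of $H$ leaves a component with at least $7N/8$ vertices.*

*Proof.* Let $U$ be a union of remaining components with $|U|\le N/2$. Every edge leaving $U$ ends at a deleted vertex. Thus $|U|/3\le8N/200$, that is, $|U|\le0.12N$. If all components had size at most $N/2$, some union of them would have size in $[N/4,N/2]$, a contradiction. So one component is larger than $N/2$. The others have total size at most $0.12N$, and $1-0.12-0.005=7/8$. ∎

Finally, a continuous map that is $L$-Lipschitz on each open orthant is $L$-Lipschitz everywhere. Indeed, every segment splits into finitely many pieces, each lying in a closed orthant.

### A.2 Proof of Proposition 1

The map $g$ sends the $r/L$-neighborhood of $g^{-1}(A)$ into $A^r$. Gaussian isoperimetry gives (1).

For $i\in\{0,1\}$, let $U_i$ be the set of $x$ such that the classifier equals $i$ on the whole ball of radius $r$ about $x$. Then $U_0^{2r}$ is disjoint from $U_1$. By (1), one of $U_0,U_1$ has measure at most $\Phi(-r/L)$. The accuracy under attack is at most $\sum_i\min(\frac12,\mu(U_i))$, which proves the claim. ∎

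### A.3 Proof of Theorem 1

The maps $g$ and $f$ are computable in polynomial time, $g$ to any polynomial number of bits. We prove smoothness and then robustness.

**Step 1: continuity.** Fix $v$ and $z$. The function $\alpha_v$ is continuous. So is $\alpha_v\mathbf 1[j\in J_v]$, because $J_v$ depends only on the signs of $\zeta_v$, and $\alpha_v$ vanishes when a coordinate of $\zeta_v$ does. Hence all $\ell_j$ and $\beta_j$ are continuous.

If $\alpha_v(z)=0$, then block $v$ is continuous at $z$, since $0\le a_v\le\alpha_v$. Otherwise $J_v$, $e_v$ and all keys in the record are constant near $z$, and $a_v$ is continuous there. If $z_j=0$ for some $j\in J_v$, then $a_v(z)=0$. If not, $w_v$ is constant near $z$. In both cases $a_vw_v$ is continuous at $z$.

**Step 2: the Lipschitz constant.** Move at unit speed along a segment in an open orthant. All $w_v$ and $J_v$ are constant. The remaining quantities are Lipschitz in time, and we denote their almost-everywhere derivatives by dots.

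Each $\zeta_u$ enters at most nine of the $\alpha_v$. Therefore
$$\sum_v\dot\alpha_v^2\le\frac9{\eta^2},\qquad \sum_j\dot\ell_j^2\le\sum_j\sum_{v:\,j\in J_v}\dot\alpha_v^2\le\frac{9(\lambda+1)}{\eta^2}.$$
From (4), $|\dot a_v|\le|\dot\alpha_v|+\alpha_v\max_{j\in J_v}|\dot\beta_j|$. Bounding the squared maximum by the sum of squares gives
$$\|\dot a\|\le\frac3\eta+\Big(\sum_j\ell_j^2\dot\beta_j^2\Big)^{1/2}.$$
Where $\ell_j>2\sqrt{\Lambda_j}$, the function $\beta_j$ vanishes locally. Elsewhere we use $|\dot\beta_j|\le|\dot z_j|/\eta_j+|\dot\ell_j|/\sqrt{\Lambda_j}$. In both cases,
$$\ell_j|\dot\beta_j|\le\frac{2\sqrt{\Lambda_j}}{\eta_j}|\dot z_j|+2|\dot\ell_j|.$$
It follows that
$$\|\dot a\|\le\frac3\eta+2\max_j\frac{\sqrt{\Lambda_j}}{\eta_j}+\frac{6\sqrt{\lambda+1}}\eta\le\frac{15\sqrt\lambda}{\eta}+\frac{6\sqrt{\tau N}}{\delta}\le\frac{C\sqrt{\tau N}}\delta.$$
The last inequality uses $\lambda^3\le\tau N$. Since $\|\dot g\|=\sqrt B\,\|\dot a\|$, part 1 follows.

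**Step 3: removing the dependence of the amplitudes on the noise.** We prove the following conditional form of (3).

> $(\ast)$ For each fixed $z_0$ with $|z_0|\ge\delta/2$, the event in (3) has probability at most $\delta/2+\mathrm{negl}$.

For such $z_0$, the image depends on $z_0$ only through $y$. Since $\mathbb P(|z_0|<t)\le t$ for all $t\ge0$, statement $(\ast)$ implies (3).

Define
$$\tilde a_v=\alpha_v\min_{j\in S_v}\chi_\eta(z_j),\qquad \tilde x=(\tilde a_vw_v)_v.$$
Let $\mathcal G$ be the event that both of the following hold:

- every $j\in\{0,\dots,n\}$ belongs to at most $\Lambda_j$ of the sets $J_v$;
- at most $N/400$ blocks have $\tilde a_v<1$.

Each count in the first condition is binomial with mean at most $\Lambda_j/2$, and $\Lambda_j/2\ge\lambda$. By the Chernoff bound, the first condition fails with probability at most $Ne^{-\lambda/3}$.

The absolute values of the latent coordinates are independent of their signs. Each $\tilde a_v$ involves at most $28\lambda$ of them, so $\mathbb P(\tilde a_v<1)\le28\lambda\eta$. By Markov's inequality, the second condition fails with probability at most $11200\lambda\eta=\delta/2$.

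On $\mathcal G$ we have $\ell_j\le\sqrt{\Lambda_j}$ for all $j$, and $\beta_0=1$. Hence $x=\tilde x$.

Now run the attacker on $\tilde x$, without conditioning on $\mathcal G$. Call a block of its output *unchanged* if it decodes to the original record. Let $\mathcal W$ be the event that all but at most $N/200$ blocks are unchanged and $f(x')\ne y$.

Put $c=\sqrt\theta/20$. Changing the decoding of a block of amplitude $1$ requires more than $\theta B$ sign changes, each costing at least $1$ in squared norm. A perturbation of norm at most $c\sqrt m$ therefore changes at most $c^2m/(\theta B)=N/400$ such blocks. So on $\mathcal G$, a successful attack implies $\mathcal W$.

On $\mathcal G$, the event $f(x)\ne y$ also implies $\mathcal W$, for the attacker that returns the signs of its input. Here we use that all $\tilde a_v$ are positive almost surely. It remains to show that $\mathbb P(\mathcal W)$ is negligible for every efficient attacker.

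By averaging, we may fix the absolute values of all latent coordinates to positive numbers. The signs other than that of $z_0$ remain independent and uniform. Each $\tilde a_v$ is one of the fixed numbers $\alpha_v$ or $\alpha_v\chi_\eta(z_j)$, selected by $S_v$. We hardwire these numbers to the required precision. The attacker's input can then be computed efficiently from the records alone.

**Step 4: the classifier sees only original equations.** Call block $v$ of $x'$ *authentic* if it is valid and its own key is $\mathrm{vk}_v$. Let $\mathcal F$ be the event that some authentic block $v$ carries a message other than $M_v$.

A forger can guess $v$, use its challenge key as $\mathrm{vk}_v$, and generate everything else itself. It needs only one signature, on $M_v$. It succeeds with probability at least $\mathbb P(\mathcal F)/N$. Thus $\mathbb P(\mathcal F)$ is negligible.

Suppose that $\mathcal W$ occurs and $\mathcal F$ does not. Unchanged blocks are authentic, and edges between them are intact. By Lemma 1, the intact edges have a component $\Gamma$ of at least $7N/8$ vertices that contains an authentic block. There is only one component of this size.

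If $v$ is authentic, its message is $M_v$, which lists the original keys of its neighbors. Any block joined to $v$ by an intact edge is therefore authentic too. By connectivity, every block of $\Gamma$ is authentic and carries its original equation.

**Step 5: the two labels.** If $y=0$, then $s$ satisfies all original equations. So $f(x')=0$, which contradicts $\mathcal W$. Thus $\mathcal W\subseteq\mathcal F$ in this case.

If $y=1$, the equations have distribution (2). Given an instance of (2), a circuit can generate the keys, form the records and run the attacker. On $\mathcal W\setminus\mathcal F$ we have $f(x')=0$, so the equations in $\Gamma$ have a common solution. Gaussian elimination finds one, and it satisfies at least $7N/8$ equations of the instance. By Assumption 1, $\mathbb P(\mathcal W\setminus\mathcal F)$ is negligible. This proves $(\ast)$. ∎

### A.4 Proof of Theorem 2

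We first note that indistinguishability from uniform right-hand sides implies Assumption 1. For uniform $b$, Hoeffding's inequality and a union bound show that some assignment satisfies $7N/8$ equations with probability at most
$$2^{N/4}e^{-9N/32}\le e^{-N/10}.$$
A solver would therefore give a distinguisher. We may also round the noise rate up to a power of $1/2$, by adding independent noise.

**(a)** We have $N^\varepsilon\le\tau N\le2N^\varepsilon$. For any $\lambda\ge N^{\Omega(1)}$, a uniform $k$-element row can be sampled from $\lambda$ bits with negligible error. Each index occurs with probability $4k/N+\mathrm{negl}\le\lambda/N$. So Assumption 1 holds whenever $\lambda^3\le N^\varepsilon$.

Fix a signature scheme. Then choose $\lambda$ to be a power of $N$ small enough that $\lambda^3\le N^\varepsilon$ and $B\le N^{\varepsilon/2}$. For large $N$, Theorem 1 gives
$$L=C\sqrt{\tau NB}/\delta\le\sqrt2\,CN^{3\varepsilon/4}/\delta\le m^\varepsilon/\delta.$$

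**(b)** Put $n_0=\lfloor N^{1/7}\rfloor$, $\lambda=n_0^2$ and $k=2n_0$. Let $\tau$ be $n_0^{-\rho}$ rounded up as above. Then $\lambda^3/N\le1/n_0\le\tau$.

To sample a row, draw independent uniform indices $j_1,\dots,j_k\in[n]$ and a uniform $t\in\mathbb F_2^k$. Let $S$ have indicator vector $\mathbf 1_S=\sum_it_i\mathbf 1_{\{j_i\}}$ modulo $2$. For large $N$ this meets the requirements on a row sampler.

Suppose we are given $N$ LPN samples $(A_v,b_v^\circ)$, with $A_v\in\mathbb F_2^{n_0}$ and secret $s^\circ$. Draw a uniform matrix $Q\in\mathbb F_2^{n_0\times n}$ and a uniform $s'\in\mathbb F_2^n$. For each $v$, draw $k$ indices, and let $Q_v$ consist of the corresponding columns of $Q$.

At least $3n_0/2$ of these indices are distinct, except with probability at most $2^k(k/n)^{n_0/2}$. In that case $Q_v$ has rank $n_0$, except with probability at most $2^{-n_0/2}$. So all $Q_v$ have full row rank except with negligible probability.

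Choose $t$ uniformly among the solutions of $Q_vt=A_v$. Since $A_v$ is uniform, $t$ is uniform given $Q$ and the indices. The resulting rows $S_v$ thus have the required joint distribution, up to negligible error, and $Q\mathbf 1_{S_v}=A_v$. Put
$$b_v=b_v^\circ+\langle\mathbf 1_{S_v},s'\rangle.$$
For LPN samples, this is an instance of (2) with the independent uniform secret $Q^{\mathsf T}s^\circ+s'$. For uniform $b^\circ$, the vector $b$ is uniform. Hence Assumption 1 holds. Finally, $m$ is polynomial in $n_0$, so $\tau=m^{-\Omega(1)}$, and Theorem 1 applies. ∎

### A.5 Proof of Theorem 3

Put $\sigma=r/(2\sqrt m)$ and $F(x)=\mathbb E f(x+\sigma\xi)$. The derivative of $F$ in a unit direction $u$ is $\mathbb E[\langle\xi,u\rangle f(x+\sigma\xi)]/\sigma$. So $F$ is $1/(\sigma\sqrt{2\pi})$-Lipschitz. Let
$$p=\mathbb P\big(f(x')\ne f(x)\big)=\mathbb E\,|F(x)-f(x)|,$$
and suppose that $p\le1/48$.

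Let $U=\{F\le1/4\}$ and $V=\{F\ge3/4\}$. We have $|F-f|>1/4$ on $\{f=0\}\setminus U$, on $\{f=1\}\setminus V$, and outside $U\cup V$. Markov's inequality gives
$$\mu(U),\ \mu(V)\ge\tfrac13-4p\ge\tfrac14,\qquad 1-\mu(U)-\mu(V)\le4p.$$
The distance between $U$ and $V$ is at least $\sigma\sqrt{2\pi}/2>1.25\,\sigma$. Write $\mu(U)=\Phi(a)$ and $t=1.25\,\sigma/L$. By (1),
$$\tfrac14\le\Phi(a)\le\Phi(a+t)\le1-\mu(V)\le\tfrac34.$$
The normal density exceeds $0.31$ between its quartiles. Therefore
$$4p\ge\Phi(a+t)-\Phi(a)\ge0.31\,t,$$
which gives $p\ge\sigma/(11L)$. Subtracting $\mathbb P(\|\xi\|>2\sqrt m)\le e^{-m/2}$ completes the proof. ∎

### A.6 Proof of Theorem 4

Take $g$ and $f$ from Theorem 1 with parameter $\delta/q$. Write $g(z_0,\bar z)$, separating the first latent coordinate from the others. For $\omega\in\mathbb R^q$, run the sampler on the signs of $\omega$ to obtain $u$, and put
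$$t_i(\omega)=(2u_i-1)\min_j|\omega_j|.$$
Each $t_i$ is continuous and $1$-Lipschitz on every orthant, hence $1$-Lipschitz. Define
$$G(\omega,\bar z^1,\dots,\bar z^q)=\big(g(t_i(\omega),\bar z^i)\big)_{i\le q},$$
and let $D$ apply $f$ to each of the $q$ parts. The Lipschitz constant of $G$ is at most $\sqrt q$ times that of $g$, as claimed.

Except with probability $\delta/2$, all $|\omega_j|$ are at least $\delta/(2q)$. Condition on such an $\omega$. For each $i$, fixing the other parts turns the attacker into an efficient attacker on part $i$, whose label is $u_i$. By $(\ast)$, that part causes failure with probability at most $\delta/(2q)+\mathrm{negl}$. A union bound over $i$ gives the result. ∎
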